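# Covering sparse signals by convex sets: sharp limits of certification and recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to compute with a sparsity constraint is to replace it with a union of $N$ convex sets. Juditsky and Nemirovski recently used $2n$ such sets to bound the risk of $\ell_1$-recovery of $s$-sparse signals in $\mathbf R^n$ from $m$ indirect observations. We determine what arbitrary convex sets can achieve, for $N$ ranging from polynomial to exponential. When $n\ge2m$, a union invariant under signed permutations cannot certify any sensing matrix beyond $s=O(\sqrt m)$ unless $N\ge(n/s)^{cs^2/m}$. For Gaussian matrices we need no symmetry and obtain exact constants. With $N=(n/s)^k$ and $1\ll k\ll s$, the certification threshold is $8(s^2/k)\ln(kn/s^2)$ observations, provided $s^2\ll kn$. The threshold for recovering the signal by $N$ convex programs fixed in advance is $2[s\ln(n/s)-\ln N]$. The lower bounds use no complexity assumptions.

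## 1 Introduction

**The problem.** Consider an observation $\omega=Ax+\xi$ of an $s$-sparse signal $x\in\mathbf R^n$, where $A\in\mathbf R^{m\times n}$. Whenever $x$ is feasible for an $\ell_1$-minimization problem, the recovery error belongs to the nonconvex cone
$$\underline{\mathcal Z}_s=\{z:\ \|z\|_1\le 2\|z\|_{s,1}\},$$
where $\|z\|_{s,1}$ is the sum of the $s$ largest magnitudes in $z$. Juditsky and Nemirovski [15] obtain computable risk bounds by enclosing this cone in $\{z:\|z\|_1\le2s\|z\|_\infty\}$. This is a union of $2n$ convex sets, which can be processed one at a time. We ask how much is gained by using other convex sets, or more of them.

An *$(s,N)$-cover* is a union $\mathcal Z\supset\underline{\mathcal Z}_s$ of $N$ convex sets. It *certifies* $A$ if $\mathcal Z\cap\operatorname{Ker}A=\{0\}$. This is necessary for the associated bound on the recovery error to vanish with the noise (Observation 2.1). We study two questions.

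> $(\mathfrak P.C)$ How large must $N$ be for an $(s,N)$-cover to certify an $m\times n$ matrix?
>
> $(\mathfrak P.R)$ How many convex functions $f_1,\dots,f_N$ are needed for $x$ to be the unique solution of at least one of the problems $\min_u\{f_i(u):Au=Ax\}$?

The sets and functions need not be computationally tractable. As in [15], they are not tailored to $A$. Some such restriction is needed: if $\underline{\mathcal Z}_s\cap\operatorname{Ker}A=\{0\}$, then $\{0\}$ and the $2m$ half-spaces $\{\pm[Az]_i>0\}$ certify $A$. Checking that they form a cover, however, is the original problem.

**Related work.** For Gaussian $A$ and $s=o(n)$, $\ell_1$-minimization recovers a given signal from about $2s\ln(n/s)$ observations [2, 5, 8]. Evidence of computational hardness below this order is given in [11]. Lower bounds for a single convex penalty, in the proportional regime, are proved in [4].

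The cover of [15] corresponds to the verifiable condition of [14], which is shown there to be limited to $s=O(\sqrt m)$ when $n\ge2m$. Enumerating $k$-tuples of coordinates extends this range [6, 16], and restricted isometry of a Gaussian matrix can be certified in time $\exp\{\widetilde O(s^2/m)\}$ [7]. The lower bounds in this line of work concern low-degree polynomials [7] or assume hardness of planted subgraph problems [16, 19]. Midpoint obstructions to *exact* mixed-integer convex representations were introduced in [17]. These results do not limit arbitrary outer approximations by many convex sets.

**Our contribution.**

1. *Every matrix.* If $n\ge2m$ and a cover invariant under signed permutations certifies even one matrix, then
$$s^2\le70\,m\max\{1,\ \ln N/\ln(n/s)\}$$
(Theorem 3.1). For polynomial $N$ this gives $s=O(\sqrt m)$. A similar bound holds for any cover which certifies a matrix however its columns are ordered and signed (Theorem 3.2).

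2. *Certifying Gaussian matrices.* The least size of a certifying cover satisfies
$$\ln N\asymp\frac{s^2}{m}\,\ln\frac ns\,\ln\frac nm$$
between the square-root barrier and the limit of $\ell_1$-recovery (Theorem 4.1). Theorem 4.2 gives the exact constant. It also shows that, for $1\ll s\le n^{1/2-\varepsilon}$, the cover of [15] is asymptotically optimal among all covers of its size.

3. *Recovery.* The threshold in $(\mathfrak P.R)$ is $m\sim2[s\ln(n/s)-\ln N]$ (Theorem 5.1). In particular, no family of $\exp\{o(s\ln(n/s))\}$ convex programs improves on plain $\ell_1$-minimization, even in the leading constant.

These are limits of a class of methods, not of all polynomial-time algorithms. Except in Proposition 4.3, which treats branch-and-bound, they do not apply to relaxations built from $A$.

**Organization of the paper.** Section 2 collects notation and known facts. Sections 3 and 4 treat $(\mathfrak P.C)$ for arbitrary and for Gaussian matrices. Section 5 treats $(\mathfrak P.R)$. Two auxiliary lemmas are proved in the appendix.

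## 2 Preliminaries

### 2.1 Notation

We write $\mathcal S_r$ for the set of vectors in $\{0,\pm1\}^n$ with exactly $r$ nonzero entries. The *density* of $T\subset\mathcal S_r$ is $|T|/|\mathcal S_r|$. All $2s$-sparse vectors belong to $\underline{\mathcal Z}_s$. Hence, when $n>m$, certification implies $2s\le m$.

A cover is *symmetric* if the set $\mathcal Z$ is invariant under permutations and sign changes of the coordinates. Its convex pieces need have no symmetry.

A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries, and $g\sim\mathcal N(0,I_n)$. The statistical dimension of a closed convex cone $K$ is $\delta(K)=\mathbf E\|\mathrm{Proj}_K(g)\|_2^2$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

### 2.2 Covers and risk bounds

Let the signal set $\mathcal X$ be convex and compact with nonempty interior. Let convex sets $\mathcal W_1,\dots,\mathcal W_N\subset\mathcal X-\mathcal X$ cover $\underline{\mathcal Z}_s\cap(\mathcal X-\mathcal X)$. For a contrast matrix $H$, consider the estimate
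$$\widehat x_H\in\operatorname{Argmin}\{\|u\|_1:\ u\in\mathcal X,\ \|H^T(\omega-Au)\|_\infty\le1\}.$$
As in [15], on the event $\|H^T\xi\|_\infty\le1$ its error, in any given norm, is at most
$$\mathfrak r[H]=\max_i\sup\{\|z\|:\ z\in\mathcal W_i,\ \|H^TAz\|_\infty\le2\}.$$

**Observation 2.1.** *The conic hulls of the $\mathcal W_i$ form an $(s,N)$-cover. If it does not certify $A$, then $\inf_H\mathfrak r[H]>0$, the infimum being over all matrices $H$.*

Indeed, $\mathcal X-\mathcal X$ is a neighborhood of the origin. A nonzero kernel vector in the conic hull of $\mathcal W_i$ has a positive multiple in $\mathcal W_i$, and this multiple is feasible for every $H$. ∎

### 2.3 Known facts

Besides Gaussian concentration and the usual bounds on norms of Gaussian matrices, we use the following results.

**(F1)** [9] Let $q$ be prime. A family of $(2q-1)$-subsets of a $\nu$-set, no two of which have exactly $q-1$ common points, has at most $\binom{\nu}{q-1}$ members.

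**(F2)** [10], building on [1]. Call a nonempty family *$\kappa$-spread* if every set $G$ lies in at most a fraction $\kappa^{-|G|}$ of its members. Suppose the members have at most $s$ points, where $s\ge2$. A random set including each point independently with probability at least $C_0\ln s/\kappa$ contains a member with probability at least $1/2$.

By splitting the points at random into $2M$ parts, it follows that a $(2C_0M\ln s)$-spread family has $M$ pairwise disjoint members.

**(F3)** [12] Let $T$ be a closed subset of the unit sphere with $\mathbf E\max_{z\in T}g^Tz\le w$. For Gaussian $A$ and $t\ge0$, one has $\min_{z\in T}\|Az\|_2\ge\sqrt{m-1}-w-t$ with probability at least $1-e^{-t^2/2}$.

**(F4)** [2, Theorem 7.1] If $\delta=\delta(K)>m$ and $A$ is Gaussian, then
$$\mathrm{Prob}\{K\cap\operatorname{Ker}A=\{0\}\}\le4\exp\{-(\delta-m)^2/(16\delta)\}.$$

**(F5)** [18] A random vector $g'$ whose density with respect to $\mathcal N(0,I_n)$ is at most $D$ can be coupled with $g$ so that $\mathbf E\|g-g'\|_2^2\le2\ln D$.

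## 3 Certifying an arbitrary matrix

We show that a small cover contains vectors with a short "head" and an arbitrary "tail" of $\ell_1$-norm at most $s$. We then choose the tail to cancel the image of the head. The cancellation must be exact, so the head has to be known before the tail is chosen.

### 3.1 Two lemmas

The first lemma is a version of the volumetric spanner construction, cf. [3]. It is proved in the appendix.

**Lemma 3.1.** *Every set $U$ of at least $\lfloor3m/2\rfloor$ column indices contains a set $J$ of exactly this size with the following property. There is a linear map $W$, from vectors supported on $U\setminus J$ to vectors supported on $J$, such that $AWu=Au$. If the entries of $u$ have fixed magnitudes and independent random signs, then*
$$\mathbf E\|Wu\|_1\le\sqrt{3m}\,\|u\|_2 .$$

**Lemma 3.2.** *Let $q$ be prime, and let integers $\nu,d$ satisfy $\nu\ge4q$ and $\max\{s,4\nu\}\le d\le n$. Let $N<(\nu/4q)^q$. There is a nonzero $u\in\mathbf R^d$ with $\|u\|_2^2\le5q$ such that every symmetric $(s,N)$-cover contains $[u;w]$ for all $w\in\mathbf R^{n-d}$ with $\|w\|_1\le s$.*

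**Proof.** We have $\binom\nu{2q-1}/\binom\nu{q-1}\ge(\nu/4q)^q>N$. By (F1), every $N$-coloring of the $(2q-1)$-subsets of a $\nu$-set has two sets of the same color with exactly $q-1$ common points.

This gives two operations on the first $d$ entries of a vector $z\in\mathcal Z$, both of which keep it in $\mathcal Z$.

(a) *If at least $\nu$ entries equal $a>0$, then $2q$ of them can be replaced by zeros.*

Fix $\nu$ such entries. For each $(2q-1)$-subset $F$ of them, change the signs on $F$, and color $F$ by a convex piece containing the result. Take the midpoint of two equally colored vectors as above. It lies in $\mathcal Z$, vanishes on $2q$ of the fixed entries, and equals $\pm a$ on the others. By symmetry the signs can be restored.

(b) *If at least $2q-1$ entries equal $a>0$ and at least $\nu$ vanish, then $q$ entries $a$ and $q$ zeros can be replaced by $2q$ entries $a/2$.*

Fix $2q-1$ entries $a$ and $\nu-2q+1$ zeros. For each $(2q-1)$-subset $F$ of these positions, move the entries $a$ to $F$. Then take a midpoint in the same way.

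Start from the vector whose first $d$ entries are $s$ ones and $d-s$ zeros, followed by $w$. It belongs to $\underline{\mathcal Z}_s$. Set $p=\lceil\log_4(\nu/q)\rceil$, so that $2qp\le\nu$. For $a=1,\frac12,\dots,2^{1-p}$ in turn, apply (a) while more than $\nu$ entries equal $a$, and then apply (b) while at least $2q-1$ do.

Whenever (b) is applied, at most $2qp+2\nu\le3\nu$ of the first $d$ entries are nonzero, so enough zeros are available. The resulting head $u$ is nonzero and does not depend on $w$. It has fewer than $2q$ entries of each size $2^{-i}$, $i<p$, and at most $2\nu$ entries of size $2^{-p}$. Hence
$$\|u\|_2^2\le\tfrac83q+2\nu4^{-p}\le5q.\qquad∎$$

### 3.2 Symmetric covers

**Theorem 3.1.** *Let $n\ge2m$ and $s^2\ge70m$. If a symmetric $(s,N)$-cover certifies some $m\times n$ matrix, then*
$$N\ge(n/s)^{s^2/(70m)}.$$

**Proof.** Certification gives $2s\le m$, whence $s\ge140$ and $n\ge560$. Put $\nu=\lfloor n/16\rfloor\ge n/17$. By Bertrand's postulate there is a prime $q$ with
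$$\frac{s^2}{70m}<q\le\frac{s^2}{35m}\le\frac s{70}.$$
Then $\nu/4q\ge n/s\ge4$.

Apply Lemma 3.1 to all columns, and renumber them so that $J$ comes last. There remain $d\ge n/4\ge\max\{s,4\nu\}$ columns. If the claimed bound fails, Lemma 3.2 supplies a head $u$ on these columns.

For some change of signs $u'$ of $u$, we have $\|Wu'\|_1\le\sqrt{15qm}\le s$. By Lemma 3.2 and symmetry, $[u';-Wu']\in\mathcal Z$. This is a nonzero vector in $\operatorname{Ker}A$, a contradiction. ∎

**Remark.** Only midpoints were used. Coloring by parity, as in [17], therefore extends the theorem to symmetric sets having a mixed-integer convex description with $\log_2N$ integer variables, even unbounded ones.

### 3.3 Dropping the symmetry

**Theorem 3.2.** *Let $n\ge Cm\ln m$, $m\ge2$, and $s^2\ge Cm$. If an $(s,N)$-cover certifies $A\Pi$ for every signed permutation matrix $\Pi$, then*
$$\ln N\ge c\,\frac{s^2}{m}\,\ln\frac{n}{m\ln m}.$$

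**Proof.** Again $2s\le m$. Let $b$ be the largest integer with $2^b\le s^2/(27m)$. Set $k=2^b-1<s$ and $M=\lceil s/2^b\rceil$, so that $Ms\le55m$.

**1°. One tail for $k+1$ heads.** Apply Lemma 3.1 successively to remove disjoint sets $J_0,\dots,J_b$, with maps $W_0,\dots,W_b$. The set $I$ of remaining indices has size $d\ge n/2$.

Choose the following vectors, with disjoint supports in $I$ and independent random signs:

- $p_i$, for $0\le i<b$, with $2^i$ entries of magnitude $1$;
- $p_i'$, for $0\le i<b$, with $2^iM$ entries of magnitude $1/M$;
- $p$, with $M(s-k)$ entries of magnitude $1/M$.

Put
$$u_i=\tfrac12(p_i-p_i')\quad(i<b),\qquad u_b=p+\tfrac12\sum_{i<b}(p_i+p_i'),\qquad w_i=W_iu_i.$$
We have $\|u_i\|_2^2\le2^{i-1}$ for $i<b$ and $\|u_b\|_2^2\le\frac32 2^b$. Hence $\sum_i\|u_i\|_2\le3\cdot2^{b/2}$. We can therefore fix the signs so that $w=\sum_iw_i$ satisfies $\|w\|_1\le\sqrt{27m2^b}\le s$.

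For $0\le j\le k$, let $\chi_i=1$ if the $i$-th binary digit of $j$ is $1$, and $\chi_i=-1$ otherwise. The vector
$$z^j=u_b-w_b+\sum_{i<b}\chi_i(u_i-w_i)$$
belongs to $\operatorname{Ker}A$. On $I$, its nonzero entries are $j$ entries of magnitude $1$ and $M(s-j)$ entries of magnitude $1/M$. Outside $I$ it coincides with $w$ up to signs. By assumption, $\mathcal Z$ contains no signed permutation of any $z^j$.

**2°. A sunflower in one piece.** For every $s$-subset $F\subset I$, we have $\mathbf 1_F+w\in\underline{\mathcal Z}_s$. One convex piece contains these vectors for a family $\mathcal F$ of at least $\binom ds/N$ sets.

Put $\kappa=2C_0M\ln s$ and $\mathcal F(G)=\{F\setminus G:G\subset F\in\mathcal F\}$. Following [1], choose $G$ to maximize $\kappa^{|G|}|\mathcal F(G)|$. Then $\mathcal F(G)$ is $\kappa$-spread, and
$$N^{-1}\binom ds\le\kappa^{|G|}|\mathcal F(G)|\le\Big(\frac{\kappa s}d\Big)^{|G|}\binom ds.\tag{1}$$

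Suppose that $|G|\le k$. By (F2), there are $M$ members of $\mathcal F$ which contain $G$ and are disjoint outside $G$. The average of the corresponding vectors lies in the piece and is a signed permutation of $z^{|G|}$. This is impossible.

Thus $|G|\ge2^b>s^2/(54m)$. Since $\kappa s=O(m\ln m)$, the claim follows from (1). ∎

## 4 Certifying a Gaussian matrix

In this section $A$ is Gaussian. Until Section 4.4, covers do not depend on $A$.

### 4.1 Designing the cover

For a finite set $\mathcal V$ and $R>0$, consider the convex cones
$$\mathcal Z_v=\{z:\ \|z\|_1\le R\,v^Tz\},\qquad v\in\mathcal V.\tag{2}$$

**Cover I.** For $1\le k\le s$, take $\mathcal V=\mathcal S_k$ and $R=2s/k$. Since $\|z\|_{s,1}\le\frac sk\|z\|_{k,1}$, this is a symmetric cover, with $N=2^k\binom nk$. It corresponds to the enumeration in [6]. For $k=1$ its union is that of [15].

**Cover II.** Let $0<\alpha\le\frac12$ and $s^2/n\le k\le\alpha s/3$. Split the coordinates into $b=\lfloor\alpha s/3k\rfloor$ nearly equal blocks, and set $j=\max\{1,\lfloor k/2\rfloor\}\ge k/3$. Let $\mathcal V$ consist of $\mathcal S_j$ and of the vectors in $\mathcal S_k$ supported within one block. Take $R=2s/[(1-\alpha)k]$.

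To see that this is a cover, normalize a nonzero $z\in\underline{\mathcal Z}_s$ by $\|z\|_{s,1}=s$. We need $v\in\mathcal V$ with $v^Tz\ge(1-\alpha)k$.

- If at least $bk$ entries have magnitude at least $1-\alpha$, some block contains $k$ of them.
- Otherwise $\|z\|_{bk,1}\ge\alpha s\ge3bk$, and so $\|z\|_{j,1}\ge3j\ge k$.

Using $bk\ge\alpha s/6$ and $n/k\le(n/s)^2$, we get
$$N\le b\Big(\frac{4en}{bk}\Big)^k+\Big(\frac{2en}j\Big)^j\le\frac sk\Big(\frac{Cn}{\alpha s}\Big)^k.\tag{3}$$

**Proposition 4.1.** *For either cover, let $R^2k\le S\le n$ and $t\ge0$, and set*
$$\gamma=\sqrt{m-1}-\sqrt S\big(1+\sqrt{2\ln(n/S)}\big)-t.$$
*With probability at least $1-e^{-t^2/2}$, one has $\|Az\|_2\ge\gamma\|z\|_2$ for all $z\in\mathcal Z$.*

**Proof.** Every unit vector $z\in\mathcal Z$ satisfies $\|z\|_1\le\sqrt S$. Thus, for $\tau\ge0$,
$$g^Tz\le\tau\sqrt S+\Big[\sum_i(|g_i|-\tau)_+^2\Big]^{1/2}.$$
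We have $\mathbf E(|g_i|-\tau)_+^2\le e^{-\tau^2/2}$. Take $\tau^2=2\ln(n/S)$ and apply (F3). ∎

**Remark.** When $\gamma>0$, this gives a risk bound computed by $N$ convex programs. Let $h_v$ be the direction of the shortest vector in $\{Az:z\in\mathcal Z_v,\ v^Tz=1\}$. Then $h_v^TAz\ge\gamma\,v^Tz/\sqrt k$ on $\mathcal Z_v$. For $\xi\sim\mathcal N(0,\sigma^2I)$, take the vectors $h_v/[\sigma\sqrt{2\ln(2N/\epsilon)}]$ as the columns of $H$. With probability at least $1-\epsilon$,
$$\|\widehat x_H-x\|_1\le2\gamma^{-1}R\,\sigma\sqrt{2k\ln(2N/\epsilon)}.$$
For fixed $\epsilon$, $k\ge s^2/n$ and $\gamma\asymp\sqrt m$, this has the usual order $\sigma s\sqrt{\ln(n/s)/m}$.

### 4.2 Bounding the size of a convex piece

Some piece of any $(s,N)$-cover contains a subset of $\mathcal S_{2s}$ of density at least $1/N$. We show that every such subset generates a large cone.

In the next two lemmas, $T\subset\mathcal S_r$ has density at least $1/N$, and $\rho$ is the Euclidean norm of its barycenter. The first lemma is proved in the appendix.

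**Lemma 4.1.** *Let $\beta=\ln(n/r)\ge1$. Then $\rho^2\le\ln N/(\beta-\frac12)$. Moreover, if an integer $k$ and $\varepsilon>0$ are fixed, $\beta\to\infty$, and $\ln N\le(k+1-\varepsilon)\beta$, then $\rho^2\le k+o(1)$.*

**Lemma 4.2.** *Let $M$ be a positive integer with $\Lambda=\ln\frac n{Mr}>0$. Let $\tau$ be the expected $Mr$-th largest magnitude in $g$. Then*
$$\sqrt{\delta(\operatorname{cone}T)}\ \ge\ \frac{\tau r}{\sqrt{\rho^2+r/M}}\Big(1-\frac{2(r+\ln N)}{r\Lambda}\Big)-\sqrt{2M\ln N}.\tag{4}$$
*As $\Lambda\to\infty$, one has $\tau\ge(1-o(1))\sqrt{2\Lambda}$, uniformly in $Mr$.*

**Proof. 1°. A coupling.** Let $X_1,\dots,X_M$ be independent and uniform on $\mathcal S_r$, and put $Z=\sum_jX_j$. Let $Z^*$ be the vector of magnitudes of $Z$ in nonincreasing order. Choose $\Pi$ uniformly among the signed permutations with $\Pi Z^*=Z$. The law of $Z$ is invariant under signed permutations, so $\Pi$ is uniform on the whole group.

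Let $\eta_1\ge\dots\ge\eta_n$ be the ordered magnitudes of an independent standard Gaussian vector. Then $g=\Pi\eta$ is standard Gaussian. Since $Z$ has at most $Mr$ nonzero entries,
$$g^TZ\ge\eta_{Mr}\|Z\|_1.\tag{5}$$

Write $\mathbf E'$ for expectation conditional on $X_1,\dots,X_M\in T$. This event has probability at least $N^{-M}$. Under the conditioning, $\eta$ keeps its law and remains independent of $Z$. Also, $Z\in\operatorname{cone}T$, and
$$\mathbf E'\|Z\|_2^2=Mr+M(M-1)\rho^2\le M^2(\rho^2+r/M).\tag{6}$$

**2°. Cancellations.** Let $Y=Mr-|\bigcup_j\operatorname{supp}X_j|$, so that $\|Z\|_1\ge Mr-2Y$. Before conditioning, draw the $Mr$ support points one at a time. Each repeats an earlier point with conditional probability at most
$$\frac{(M-1)r}{n-r+1}\le e^{-\Lambda}.$$
Hence $\mathbf Ee^{\Lambda Y}\le2^{Mr}$. Jensen's inequality now gives
$$\Lambda\,\mathbf E'Y\le M(r+\ln N).\tag{7}$$

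**3°. Removing the conditioning.** Let $F(g)$ be the norm of the projection of $g$ on $\operatorname{cone}T$. The function $F$ is $1$-Lipschitz, and $g^TZ\le F(g)\|Z\|_2$ when $Z\in\operatorname{cone}T$. The conditional law of $g$ has density at most $N^M$ with respect to $\mathcal N(0,I_n)$. By (F5),
$$(\mathbf E'F^2)^{1/2}\le\sqrt{\delta(\operatorname{cone}T)}+\sqrt{2M\ln N}.$$
Combining this with (5)–(7) and the Cauchy–Schwarz inequality gives (4).

Finally, fix $\varepsilon\in(0,1)$. The number of magnitudes in $g$ exceeding $(1-\varepsilon)\sqrt{2\Lambda}$ is binomial, and its mean divided by $Mr$ tends to infinity with $\Lambda$. Chebyshev's inequality gives the bound on $\tau$. ∎

**Proposition 4.2.** *There is an absolute constant $\ell_0$ with the following property. Let $\ell=\ln(n/m)\ge\ell_0$, $m\ge s\ell$, and*
$$\ln N\le\frac{s^2\ell}{50m}\ln\frac ns.$$
*If $T\subset\mathcal S_{2s}$ has density at least $1/N$, then $\operatorname{conv}T$ contains a nonzero vector of $\operatorname{Ker}A$ with probability at least $1-4e^{-m/8}$.*

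**Proof.** Take $r=2s$ and $M=\lceil20m/(r\ell)\rceil$. Then $Mr\le22m/\ell$, so $\Lambda\ge\ell$ once $\ell_0\ge22$. By Lemma 4.1,
$$\rho^2\le\frac{2\ln N}{\ln(n/s)}\le\frac{s^2\ell}{25m}\le\frac rM.$$
With $y=m/(s\ell)\ge1$, we have $\ln(n/s)=\ell+\ln\ell+\ln y\le3\ell y$. Therefore $\ln N\le3s\ell/50\le r\Lambda/32$.

For large $\ell_0$, (4) gives
$$\sqrt{\delta(\operatorname{cone}T)}\ge\big(2^{-1/2}-\tfrac14\big)\sqrt{Mr\Lambda}\ge2\sqrt m.$$
It remains to apply (F4). ∎

### 4.3 Locating the threshold

**Theorem 4.1.** *Let $n\ge Cm$ and $Cs\ln(n/m)\le m\le s^2\ln(n/m)$. Let $N_*$ be the least $N$ for which some $(s,N)$-cover certifies $A$ with probability at least $1/2$. Then, up to absolute constant factors,*
$$\ln N_*\asymp\frac{s^2}m\,\ln\frac ns\,\ln\frac nm.$$

**Proof.** The lower bound follows from Proposition 4.2.

For the upper bound, put $\ell=\ln(n/m)$ and use Cover I with $k=\lceil C_1s^2\ell/m\rceil\le s$. In Proposition 4.1, take $S=4m/(C_1\ell)$ and $t=2$. For large $C_1$ and $C\ge C_1$, this gives $\gamma\ge\sqrt{m-1}-\frac12\sqrt m-2>0$. Since $n/k\le(n/s)^2$, we have $\ln N\le k\ln(2en/k)=O(k\ln(n/s))$. ∎

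The upper bound needs only $n\ge2m$ and uses a symmetric cover. Thus the exponent in Theorem 3.1 has the right order when $n=O(m)$.

**Theorem 4.2.** *Let $n\to\infty$, with positive integers $s,k$ satisfying $k=o(s)$ and $s^2=o(kn)$. Fix $\varepsilon\in(0,1)$, and set*
$$m_k=\frac{8s^2}k\ln\frac{kn}{s^2}.$$

(i) *If $m\ge(1+\varepsilon)m_k$, then Cover I certifies $A$ with probability tending to $1$. So does Cover II with a suitable $\alpha=\alpha(\varepsilon)$.*

(ii) *If $m\le(1-\varepsilon)m_k$, then every $(s,N)$-cover with*
$$\ln N\le\big[(1+o(1))k+1-\varepsilon\big]\ln(n/s)\tag{8}$$
*certifies $A$ with probability tending to $0$.*

**Proof.** For (i), choose $\alpha$ with $(1-\alpha)^{-2}<1+\varepsilon$. Apply Proposition 4.1 with $S=4s^2/[(1-\alpha)^2k]$ and $t=m_k^{1/4}$.

For (ii), put $r=2s$ and $\Lambda_0=\ln(kn/s^2)\to\infty$. Take a set $T\subset\mathcal S_r$ of density at least $1/N$ inside one piece. Passing to subsequences, we may assume that $k$ is constant or tends to infinity. In both cases Lemma 4.1 gives $\rho^2\le(1+o(1))k$. Also,
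$$\ln N=O\big(k\Lambda_0+k\ln(s/k)\big)=o(s\Lambda_0).$$

Fix $a>1$ and take $M=\lceil ar/k\rceil$. Then $\Lambda=\Lambda_0-O(1)$, $r/M\le k/a$, and $M\ln N=o(m_k)$. By (4),
$$\delta(\operatorname{cone}T)\ge(1-o(1))\frac{m_k}{1+1/a}.$$
For large $a$, this eventually exceeds $(1-\varepsilon/2)m_k$. Since $m_k\to\infty$, (F4) completes the proof. ∎

By (3), Cover II satisfies (8) whenever $k\to\infty$, and also for bounded $k$ when $s\le n^{1/2-\varepsilon}$. In these cases it is optimal among all covers of its size, including the constant. For $k=1$ and $s\le n^{1/2-\varepsilon}$, the same holds for the $2n$ sets of [15].

**Remark.** The lower bounds in this section use only the inclusion $\mathcal S_{2s}\subset\mathcal Z$. They therefore also limit the approach to testing sparse hypotheses in [15, Section 6]. Let $z\in\operatorname{conv}T$ be the nonzero kernel vector found above. Consider testing $x=0$ against the hypothesis that $x$ is $2s$-sparse, $\|x\|_\infty\le1$, and $z^Tx\ge\|z\|_2^2$. When $m\ge2s$, the images of these hypotheses under $A$ are almost surely disjoint. The images of their relaxations intersect, so no number of repeated observations separates the relaxations.

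### 4.4 Branching with knowledge of the matrix

A branch-and-bound method may choose its pieces after seeing $A$. If it branches on individual coordinates, its leaves are *boxes*, that is, products of $n$ subsets of $\mathbf R$. Suppose it relaxes sparsity at each leaf and then imposes $Az=0$. Even the tightest convex relaxation at a leaf $Q$ contains $\operatorname{conv}(Q\cap\mathcal S_{2s})$.

**Proposition 4.3.** *Let $n\ge Cm$ and $m\ge Cs$. With probability at least $1-4e^{-m/16}$, the following holds simultaneously for all families of $N$ boxes covering $\mathcal S_{2s}$. If*
$$\ln N\le c\,\frac{s^2}m\ln\frac ms,$$
*then $\operatorname{conv}(Q\cap\mathcal S_{2s})$ contains a nonzero kernel vector for some box $Q$ of the family.*

**Proof.** Restrict to vectors supported on the first $n'=\lceil e^{\ell_0}m\rceil$ coordinates. Some box has density at least $1/N$ there. Its trace on the sign vectors is determined by sets $Q_i\subset\{0,\pm1\}$, $i\le n'$.

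At most $2s$ of the $Q_i$ omit $0$. If $t$ of them omit $1$ or $-1$, Maclaurin's inequality bounds the density by $(1-t/2n')^{2s}$. Since $\ln N\le cs$, this gives $t\le cn'$. For small $c$ and large $C$, the number of possible traces is thus at most
$$\sum_{j\le2s+cn'}\binom{n'}j7^j\le e^{m/16}.$$
Apply Proposition 4.2 to each trace of density at least $1/N$, and take the union bound. ∎

## 5 Recovering the signal by many convex programs

Let $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ be convex. We say that $f$ *recovers* $x$ if $x$ is the unique minimizer of $f$ on $\{u:Au=Ax\}$. Plain $\ell_1$-minimization uses one function, and exhaustive search over supports uses $\binom ns$. The following theorem gives the tradeoff between these extremes.

**Theorem 5.1.** *Let $A$ be Gaussian and $L=\ln(n/s)\to\infty$. Fix $\theta\in[0,1)$ and $\varepsilon>0$.*

(i) *There are $N\le e^{(\theta+o(1))sL}$ convex functions with the following property. If $m\ge[2(1-\theta)+\varepsilon]sL$, then every fixed $s$-sparse signal is recovered by one of them with probability tending to $1$.*

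(ii) *Let $m\le[2(1-\theta)-\varepsilon]sL$, and let $x$ be uniform on $\mathcal S_s$ and independent of $A$. For any $N\le e^{(\theta+o(1))sL}$ deterministic convex functions, the probability that one of them recovers $x$ tends to $0$.*

A union bound based on (F4) is too weak for (ii), because $N$ can exceed the reciprocal of the probability in (F4). We instead use the fact that all dual certificates for $x$ have bounded norm on the support of $x$.

Fix $f$ and $0\le D\le2sL$. For $x\in\mathcal S_s$ with support $S$, set
$$\mathcal P_x=\big\{v:\ \|v_S\|_2^2\le D,\quad v^T(x'-x)\le0\ \text{ for all }x'\in\mathcal S_s\text{ with }f(x')\le f(x)\big\}.$$
Put $R=5L\sqrt s$. Call $x$ *exceptional* for $f$ if $\mathrm{Prob}\{\operatorname{dist}(g,\mathcal P_x)\le R\}\ge\frac12$, the distance being Euclidean.

**Lemma 5.1.** *Uniformly in $f$ and $D$, the number of exceptional vectors is at most $\exp\{D/2+o(sL)\}$.*

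**Proof.** Put $\lambda=L^{1/4}$ and $p=s/R^2$. Let $W$ be a random set, independent of $g$, which includes each coordinate independently with probability $p$. (A random set is used in a similar way in [13].)

For $x\in\mathcal S_s$, let $E_x$ be the set of pairs $(y,W)$ satisfying three conditions:

- $S\subset W$;
- $|y^Tx|\le2s\sqrt L$;
- $y^Tx\ge y^Tx'+s$ for every $x'\in\mathcal S_s$ supported in $W$ with $f(x')\le f(x)$ and $x^Tx'\le s-5s/\lambda$.

**1°. Each pair $(y,W)$ belongs to at most $e^{o(sL)}$ sets $E_x$.** Split the possible values of $y^Tx$ into $O(\sqrt L)$ half-open intervals of length $s$. Suppose that $(y,W)\in E_x\cap E_{x'}$, and that $y^Tx$ and $y^Tx'$ lie in the same interval. One of $f(x),f(x')$ is at most the other, so the third condition forces $x^Tx'>s-5s/\lambda$.

Thus $x'$ has fewer than $5s/\lambda$ nonzero entries outside $S$. Given $x$, the number of such $x'$ is at most
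$$4^s\sum_{j\le5s/\lambda}\binom nj\le(4e)^s(n/s)^{5s/\lambda}=e^{o(sL)}.$$

**2°. A shift of $g$ enters $E_x$.** Let $x$ be exceptional. With probability at least $\frac12$, some $v\in\mathcal P_x$ differs from $g$ by more than $1$ in at most $R^2$ coordinates. Given $g$, the set $W\setminus S$ avoids these coordinates with probability at least $(1-p)^{R^2}\ge e^{-2s}$.

Round the entries of $v_S$ toward zero. The resulting integer vector has $\ell_1$-norm at most $s\sqrt{2L}$, so it takes at most $e^{O(s\ln L)}$ values. Hence there is a deterministic vector $u$, supported on $S$ and with $\|u\|_2^2\le D$, for which the event
$$\exists v\in\mathcal P_x:\qquad\|v_S-u_S\|_\infty\le1,\qquad|v_i-g_i|\le1\ \ \forall i\in W\setminus S$$
has probability at least $e^{-O(s\ln L)}$.

This event involves only the coordinates outside $S$. Requiring in addition that $S\subset W$ and $\|g_S\|_\infty\le1$ therefore leaves an event of probability $q\ge e^{-O(s\ln L)}$.

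Put $a=u+\lambda x$ and $y=g+a$. On the last event, $y-\lambda x$ differs from $v$ by at most $2$ in every coordinate of $W$. For $x'$ as in the third condition,
$$y^T(x'-x)\le v^T(x'-x)+2\|x'-x\|_1-\lambda(s-x^Tx')\le4s-5s=-s.$$
Also, $|y^Tx|\le s+\sqrt{sD}+\lambda s\le2s\sqrt L$ for large $L$. Thus $\mathrm{Prob}\{(g+a,W)\in E_x\}\ge q$.

**3°. Undoing the shift.** The inequality $a^Tg\le\|a\|_2\sqrt{2\ln(2/q)}$ fails with probability at most $q/2$. Hence
$$\begin{aligned}\mathrm{Prob}\{(g,W)\in E_x\}&=\mathbf E\big[\mathbf 1\{(g+a,W)\in E_x\}\,e^{-a^Tg-\|a\|_2^2/2}\big]\\&\ge\frac q2\exp\Big\{-\frac{\|a\|_2^2}2-\|a\|_2\sqrt{2\ln(2/q)}\Big\}.\end{aligned}$$
Since $\|a\|_2\le\sqrt D+\lambda\sqrt s$, the right-hand side is at least $\exp\{-D/2-o(sL)\}$. Sum over the exceptional $x$ and use 1°. ∎

**Proof of Theorem 5.1.** (i) Let $d=\lceil s(n/s)^{1-\theta}\rceil$. A random $d$-set contains a given $s$-set with probability $\binom ds/\binom ns\ge e^{-\theta sL-s}$. By the union bound, there are
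$$N=\Big\lceil e^{\theta sL+s}\Big(1+\ln\binom ns\Big)\Big\rceil$$
sets $U_i$ of size $d$ such that every $s$-set lies in one of them.

Let $f_i(u)=\|u\|_1$ if $u$ is supported on $U_i$, and $f_i(u)=+\infty$ otherwise. When $U_i$ contains the support of $x$, the descent cone of $f_i$ at $x$ has squared Gaussian width at most $2s\ln(d/s)+O(s)$ [5]. This equals $(2(1-\theta)+o(1))sL$, and (F3) applies.

(ii) Take $D=[2(1-\theta)-\varepsilon/2]sL$, and let $A_S$ consist of the columns on the support of $x$. With probability tending to $1$, the spectral norms satisfy
$$\|A_S\|\le\sqrt D,\qquad\|A\|\le3\sqrt n.\tag{9}$$
This event does not involve the functions $f_i$.

Suppose that $f$ recovers $x$, and let $T=\{x'\in\mathcal S_s\setminus\{x\}:f(x')\le f(x)\}$. All points of $\mathcal S_s$ lie on one sphere, so $x\notin\operatorname{conv}T$. On $\operatorname{conv}T$ we have $f\le f(x)$, so uniqueness gives $Ax\notin A\operatorname{conv}T$. By separation, there is a unit vector $h$ with $h^TA(x'-x)\le0$ on $T$. Under (9), this means that $A^Th\in\mathcal P_x$.

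Fix a $\sqrt{s/n}$-net of the unit sphere of $\mathbf R^m$ with at most $(3\sqrt{n/s})^m\le e^{2sL^2}$ points. Under (9), recovery implies that some point $h'$ of the net satisfies
$$\operatorname{dist}(A^Th',\mathcal P_x)\le3\sqrt s\le R/2.$$
Each $A^Th'$ is standard Gaussian. If $x$ is not exceptional for $f$, Gaussian concentration bounds the probability of this inequality by $e^{-R^2/8}\le e^{-3sL^2}$.

Now sum over the net and the $N$ functions. By Lemma 5.1 and $|\mathcal S_s|\ge e^{sL}$, the probability of recovery is at most
$$o(1)+Ne^{-sL^2}+N\exp\{D/2-sL+o(sL)\}.$$
The last term is at most $\exp\{-(\varepsilon/4-o(1))sL\}$, so the sum tends to zero. ∎

**Remark.** The proof of (ii) uses only convexity of the sublevel sets, so it applies to quasiconvex functions. It also allows an oracle to pick the correct answer among the $N$ solutions.

## Appendix A. Auxiliary proofs

**Proof of Lemma 3.1.** Work in the span of the columns $a_i$, $i\in U$; the case of zero span is trivial. Put $t=\lfloor3m/2\rfloor$, and choose $J$ of size $t$ to maximize $\det(A_JA_J^T)$.

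Fix $i\in U\setminus J$, and let $B=A_JA_J^T+a_ia_i^T$. Deleting a column $j\in J\cup\{i\}$ multiplies $\det B$ by $1-a_j^TB^{-1}a_j$. The $t+1$ numbers $a_j^TB^{-1}a_j$ sum to at most $m$. By the choice of $J$, the one with $j=i$ is smallest. Writing $\lambda=a_i^T(A_JA_J^T)^{-1}a_i$, we obtain
$$\frac\lambda{1+\lambda}\le\frac m{t+1},\qquad\text{so that}\qquad\lambda\le2.$$
Define $We_i=A_J^T(A_JA_J^T)^{-1}a_i$. Then $AWe_i=a_i$ and $\|We_i\|_2^2=\lambda\le2$. With random signs, $\mathbf E\|Wu\|_2^2\le2\|u\|_2^2$. It remains to use $\|Wu\|_1\le\sqrt t\,\|Wu\|_2$. ∎

**Proof of Lemma 4.1.** Let $X$ be uniform on $\mathcal S_r$, and let $\bar x$ be the barycenter of $T$. A given set $G$ lies in the support of $X$ with probability at most $e^{-\beta|G|}$. Expanding the product $\prod_{i\in\operatorname{supp}X}[1+(\cosh v_i-1)]$, we get
$$\mathbf Ee^{v^TX}\le\exp\Big\{e^{-\beta}\sum_i(\cosh v_i-1)\Big\}.$$
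By Jensen's inequality, $e^{v^T\bar x}\le N\,\mathbf Ee^{v^TX}$.

For $\alpha\in(0,1]$, let $\rho_\alpha^2$ be the sum of $\bar x_i^2$ over the indices with $|\bar x_i|\le\alpha$. Take $v_i=\beta\bar x_i/\alpha$ on these indices, and $v_i=0$ elsewhere. Since $\cosh(\beta t)-1\le t^2e^\beta/2$ for $|t|\le1$,
$$\Big(\frac\beta\alpha-\frac1{2\alpha^2}\Big)\rho_\alpha^2\le\ln N.$$
The choice $\alpha=1$ proves the first claim.

For the second claim take $\alpha=\beta^{-1/2}$, so that $\rho_\alpha^2=o(1)$. The set $I$ of remaining indices has size $h\le\beta\rho^2=O(\beta)$. The support of $X$ meets $I$ in more than $k$ points with probability at most $(he^{-\beta})^{k+1}$. Consequently,
$$\sum_{i\in I}\bar x_i^2\le\mathbf E\big[\,|I\cap\operatorname{supp}X|\ \big|\ X\in T\big]\le k+hN(he^{-\beta})^{k+1}=k+o(1).\qquad∎$$
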